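# Sharp Limits of Distribution-Free Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk rewriting uses unlabeled data without distributional assumptions, but its guarantees do not say how much it, or any other method, can gain over the best supervised learner. Ben-David, Lu and Pál conjectured that unlabeled data saves at most a constant factor in labels. For classes of finite VC dimension, both the realizable and the agnostic conjecture have remained open. We refute both and determine the largest possible saving. At dimension $d$ and accuracy $\varepsilon$, it is a factor $\Theta(d\log(1/\varepsilon))$ in the agnostic case and $\Theta(d+\log(1/\varepsilon))$ in the realizable case. Both factors are attained by minimizing a rewritten risk. We then prove that the agnostic conjecture holds asymptotically with the best possible constant: for every VC class, one supervised learner matches the known-marginal minimax excess risk of every marginal, with leading constant one. All results cover multiclass classification.

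## 1 Introduction

Most semi-supervised learning (SSL) methods assume that the labels are related to the geometry of the inputs, for example through clusters or manifolds. Such assumptions are hard to check when labels are scarce. This paper asks how much unlabeled data is worth when none of them is made.

**Risk Rewriting.** One way to use unlabeled data without assumptions is to express part of the risk as an expectation over the marginal distribution. This idea underlies positive-unlabeled (PU) learning (du Plessis et al., 2014), its negative-unlabeled (NU) counterpart, and PNU learning (Sakai et al., 2017). Hirose, Irobe and Kanamori (2026) describe the linear rewritings of the multiclass risk, find the one of least variance, and show that a smaller variance improves a generalization bound.

**The Constant-Factor Conjectures.** Ben-David, Lu and Pál (2008) compare a supervised learner with one that knows the marginal exactly, as in Benedek and Itai (1991). The comparison is made for each marginal, in the worst case over labels. Their Conjectures 4 (realizable) and 5 (agnostic) say that the label complexities differ by at most a constant depending on the class.

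There are counterexamples of infinite VC dimension (Darnstädt et al., 2013; Globerson et al., 2017). For finite dimension $d$, Darnstädt et al. (2013) bound the realizable ratio by $O(d\log(1/\varepsilon))$. They assume that the class contains both constant functions, and they allow the supervised learner error $2\varepsilon$. Golovnev et al. (2019) give a lower bound $\Omega(d)$, which is consistent with the conjectures.

Supervised learners can compete for most marginals under a given prior (Darnstädt and Simon, 2011). They can also compete with certifiable guarantees, at a quadratic cost in sample size (Dughmi and Pour, 2026). In the agnostic case, knowing the marginal does not improve the order of the worst-case rate (Göpfert et al., 2019; Devale et al., 2026).

**Limitations and Open Problems.** Three questions remain. First, it is unknown whether the saving is bounded for a fixed VC class, and Mey and Loog (2019) list an agnostic counterpart of the bound of Darnstädt et al. as open. Second, a variance comparison does not show that risk rewriting beats every supervised learner. Third, results on the order of the rate leave open whether unlabeled data improves its leading constant.

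We answer all three questions.

- We prove that no method saves more than a factor $O(d\log(1/\varepsilon))$ in the agnostic case, or $O(d+\log(1/\varepsilon))$ in the realizable case (Theorem 1).
- We show that minimizers of the NU and PU risks attain these factors against every supervised learner (Theorem 2). Both conjectures therefore fail already at VC dimension one, even with any constant slack in accuracy.
- We construct a supervised learner whose worst-case excess risk exceeds the known-marginal minimax value by $o(n^{-1/2})$, uniformly over marginals (Theorem 5). In the realizable case, by contrast, the saving can be unbounded for one fixed marginal (Theorem 7).

## 2 Problem setting

Let $\mathcal X$ be a measurable space and $\mathcal Y=[k]$ with $k\ge2$. Labeled examples are drawn i.i.d. from a distribution $P$ with marginal $\mu$, and unlabeled examples are drawn independently from $\mu$. Let $\mathcal G$ be a class of classifiers $g:\mathcal X\to\mathcal Y$. We take it countable to avoid questions of measurability.

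The *dimension* $d$ of $\mathcal G$ is the VC dimension of the error sets $E_g=\{(x,y):g(x)\ne y\}$. This is the graph dimension, and it equals the usual VC dimension when $k=2$. We assume $1\le d<\infty$. Logarithms are natural.

**Risk Definitions.** For any classifier $f$, let
$$R(f)=P(f(x)\ne y),\qquad \mathcal E_P(f)=R(f)-\inf_{g\in\mathcal G}R(g).$$
A *learner* maps labeled samples to classifiers. It may be randomized, and its output need not lie in $\mathcal G$.

**Label Complexity.** Let $m^{\rm ag}_A(\mu,\varepsilon,\delta)$ be the least $m$ with the following property: for all $n\ge m$ and all $P$ with marginal $\mu$, the learner $A$ achieves $\mathcal E_P\le\varepsilon$ from $n$ examples with probability at least $1-\delta$. Define $m_A^{\rm re}$ in the same way, allowing only labels $y=g^*(x)$ with $g^*\in\mathcal G$. Let $r_n(A,\mu)$ be the supremum, over all $P$ with marginal $\mu$, of the expected excess risk of $A$ on $n$ examples. The benchmarks are
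$$m_*^{\rm ag}=\min_A m_A^{\rm ag},\qquad m_*^{\rm re}=\min_A m_A^{\rm re},\qquad r_n^*(\mu)=\inf_A r_n(A,\mu).$$
In these benchmarks $A$ is chosen after $\mu$, so it can generate as much unlabeled data as it needs. No SSL method can beat them. A *supervised* learner is one that is fixed before $\mu$. Uniformly random labels show that $r_n^*(\mu)\ge0$.

### 2.1 Revisiting the PU and NU Risks

Following Hirose et al. (2026), write $\theta_i=P(y=i)$, $R_{ij}(g)=P(g(x)\ne j\mid y=i)$ and $R_{Uj}(g)=\mu(g\ne j)$. For each label $j$,
$$R(g)=R_{Uj}(g)+\sum_{i\ne j}\theta_i\bigl(R_{ii}(g)-R_{ij}(g)\bigr).$$
This is the member of their family $S_{lin}$ with $a_j=0$ and $a_i=\theta_i$ for $i\neq j$. If $\hat\mu$ is the empirical distribution of $n_U$ unlabeled examples, its unbiased estimator is
$$\hat R^{(j)}(g)=\hat\mu(g\ne j)+\frac1n\sum_{t=1}^n\bigl(\mathbf 1[g(x_t)\ne y_t]-\mathbf 1[g(x_t)\ne j]\bigr).$$
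For $k=2$, $\hat R^{(1)}$ is the NU risk and $\hat R^{(2)}$ is the PU risk.

## 3 The Largest Possible Saving in Labels

### 3.1 Upper bounds for every method

Let ERM be any learner that minimizes the ordinary empirical risk over $\mathcal G$.

**Theorem 1 (Limits of unlabeled data).** *There is a universal constant $C$ such that, for every class of dimension $d$, every $\mu$, every $\varepsilon\in(0,1/3)$ and every $\delta\in(0,1/8]$,*
$$m^{\rm ag}_{\rm ERM}(\mu,3\varepsilon,\delta)\le C\,d\log\frac1\varepsilon\cdot m^{\rm ag}_*(\mu,\varepsilon,\delta),$$
$$m^{\rm re}_{\rm ERM}(\mu,3\varepsilon,\delta)\le C\Bigl(d+\log\frac{k}{\varepsilon\delta}\Bigr)m^{\rm re}_*(\mu,\varepsilon,\delta).$$

For fixed $\delta$, the second bound replaces the product of Darnstädt et al. (2013) by a sum, with $3\varepsilon$ in place of $2\varepsilon$.

### 3.2 Savings attained by risk rewriting

**Theorem 2 (Risk rewriting attains the limits).** *For every $d\ge1$ there is a class $\mathcal G_d$ of dimension $d$ with the following property. For $\kappa\ge1$ and $\delta\in(0,1/8]$ there are $c,C,\varepsilon_0>0$, depending only on $\kappa$ and $\delta$, such that for every $\varepsilon\le\varepsilon_0$ and every supervised learner $A$:*

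*(a) There is a marginal $\mu$ with*
$$m_A^{\rm ag}(\mu,\kappa\varepsilon,1/2)\ge c\,d\log(1/\varepsilon)/\varepsilon .$$
*Yet if $n\ge C/\varepsilon$ and $n_U\ge Cd\log(1/\varepsilon)/\varepsilon$, then under every $P$ with marginal $\mu$, minimizing $\hat R^{(1)}$ over $\mathcal G_d$ gives excess risk at most $\varepsilon$ with probability at least $1-\delta$.*

*(b) There is a marginal $\mu$ with the same guarantee for $\hat R^{(1)}$ and with $m_A^{\rm re}(\mu,\kappa\varepsilon,1/2)\ge cd/\varepsilon$.*

*(c) There is a marginal $\mu$ with*
$$m_A^{\rm re}(\mu,\kappa\varepsilon,1/2)\ge c\log(1/\varepsilon)/\sqrt\varepsilon .$$
*Yet if $n\ge C/\sqrt\varepsilon$ and $n_U\ge C\log(1/\varepsilon)/\sqrt\varepsilon$, then for every target in $\mathcal G_d$, minimizing $\hat R^{(2)}$ over $\mathcal G_d$ gives zero risk with probability at least $1-\delta$.*

Parts (a) and (b) hide one heavy hypothesis among many light ones, as Golovnev et al. (2019) do, and (b) recovers their factor $d$. The further logarithm in (a) comes from sparse codes and noisy labels. Part (c) adapts the example of singletons used against proper learners (see Bousquet et al., 2020). We give the hidden point a small positive mass, so that improper learners also have to find it, while the marginal reveals it.

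**Corollary 3 (Exact order of the saving).** *Fix $k$, $\kappa\ge3$ and $\delta\le1/8$. Let $\Gamma(d,\varepsilon)$ be the infimum of all $\Gamma$ such that every class of dimension $d$ has a learner $A$ with $m_A(\mu,\kappa\varepsilon,\delta)\le\Gamma\, m_*(\mu,\varepsilon,\delta)$ for all $\mu$. Uniformly over $d\ge1$ and $\varepsilon\le\varepsilon_0$,*
$$\Gamma^{\rm ag}(d,\varepsilon)=\Theta\Bigl(d\log\frac1\varepsilon\Bigr),\qquad \Gamma^{\rm re}(d,\varepsilon)=\Theta\Bigl(d+\log\frac1\varepsilon\Bigr).$$

This follows directly from Theorems 1 and 2. Since $\mathcal G_1$ does not depend on $\varepsilon$, this one class refutes both conjectures.

### 3.3 Comparison with variance reduction

The saving in (a) comes from a one-sided bound. Consider changing the prediction from label 2 to label 1 on a set $S$. The NU risk never credits this change with more than $\hat\mu(S)$, whatever labels were drawn. With enough unlabeled data, no hypothesis of small mass can look good by chance. A supervised learner needs many labels to exclude these hypotheses. The variance at a single fixed classifier does not capture this effect.

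Hirose et al. (2026) sample each class separately and assume known class priors. The separation in (a) also holds in that model, as we show after its proof.

## 4 Fixed Marginal Case

The marginals in Theorem 2 depend on $\varepsilon$. We now ask whether a gain persists when the marginal is fixed and the sample grows.

### 4.1 Simulating a learner that knows the marginal

We begin with $\mathcal X=[J]$. The supervised learner picks the easiest marginal that is consistent with its data. It then builds a sample from that marginal, filling any shortfall with uniformly random labels. Such labels add the same amount to the risk of every classifier, so they do not bias any comparison.

> **Algorithm 1: Optimistic simulation**
>
> **Input:** $n$ labeled examples and an integer $n'\ge n$. Let $N_j$ be the number of examples at point $j$, and let $\Lambda=\log(nJk)$.
>
> 1. Let $\mathcal M$ be the set of marginals $\mu'$ with $|\sqrt{n\mu'_j}-\sqrt{N_j}|\le\sqrt\Lambda$ for all $j$. Put $w_j=(\sqrt{N_j}-\sqrt\Lambda)_+^2/n$.
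> 2. Using only the counts, choose $\mu^\circ\in\mathcal M$ and a learner $B$ with $r_{n'}(B,\mu^\circ)\le\inf_{\mu'\in\mathcal M}r^*_{n'}(\mu')+1/n'$.
> 3. Draw $n'$ points independently from $\mu^\circ$. With probability $\beta_j=nw_j/(n'\mu_j^\circ)$, a draw equal to $j$ requests the next unused real label at $j$. Otherwise, or if none is left, it receives a uniform label.
> 4. Run $B$ on this sample to obtain $f$.
> 5. At each $j$ with $N_j>0$, let $\hat\eta_j$ be the real label frequencies. If $\hat\eta_j(f(j))<\max_y\hat\eta_j(y)-2\sqrt{\Lambda/N_j}$, replace $f(j)$ by a most frequent label. Return the result $\hat f$.

**Theorem 4 (Finite domains).** *For every class on $[J]$ and every marginal $\mu$, Algorithm 1 satisfies*
$$r_n(A,\mu)\le\frac{n'}{n}\,r^*_{n'}(\mu)+\frac{24J\log(nJk)}{n}.$$

The proof does not require knowing the value of $r^*_{n'}(\mu)$ or the form of an optimal learner.

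### 4.2 Leading constant for general classes

For a general class, a small pilot sample selects a finite list of classifiers by local empirical risk minimization. This step follows the aggregation of leaders of Rakhlin et al. (2017). Algorithm 1 is then run on the cells cut out by the list.

**Theorem 5 (No first-order gain).** *Let $b=kd\,2^{d+1}$. Every class of dimension $d$ has a supervised learner $A$ such that, for all $\mu$ and all $n\geq1$,*
$$r_n(A,\mu)\le r_n^*(\mu)+C_{d,k}\,n^{-\frac12-\frac1{10b}}.$$
*Consequently, whenever two members of $\mathcal G$ disagree with positive probability under $\mu$,*
$$\lim_{n\to\infty}\frac{r_n(A,\mu)}{r_n^*(\mu)}=1 .$$

Thus, for expected excess risk and a fixed marginal, the agnostic conjecture holds asymptotically with constant one. An additive remainder is necessary, even if a larger leading constant is allowed.

**Theorem 6 (Necessity of a remainder).** *For every $a\ge1$ there is $c>0$ such that the following holds whenever $n\ge d/c$. Every supervised learner $A$ for $\mathcal G_d$ has a marginal $\mu$ with*
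$$r_n(A,\mu)\ge a\,r_n^*(\mu)+c\,\frac{d\log(n/d)}{n}.$$

### 4.3 Comparison with the realizable case

**Theorem 7 (Unbounded saving for one marginal).** *For every supervised learner $A$ for $\mathcal G_1$ there are a marginal $\mu$ and a sequence $\varepsilon_j\to0$ with the following property. For all $\kappa\ge1$, all $\delta\in(0,1/8]$ and all sufficiently large $j$,*
$$m_A^{\rm re}(\mu,\kappa\varepsilon_j,1/2)> c_\delta\log(1/\varepsilon_j)\;m_*^{\rm re}(\mu,\varepsilon_j,\delta),$$
*where $c_\delta>0$ depends only on $\delta$.*

The realizable conjecture therefore fails even if its constant may depend on the marginal. By Theorem 1, the order $\log(1/\varepsilon_j)$ is the largest possible.

## 5 Conclusions

We determined the largest factor by which unlabeled data can reduce the label complexity of a VC class. It is $d\log(1/\varepsilon)$ for arbitrary labels and $d+\log(1/\varepsilon)$ for realizable labels, and risk rewriting attains both on the extremal instances. For a fixed marginal and arbitrary labels, the relative gain in minimax excess risk vanishes as the sample grows.

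Theorem 5 concerns the 0-1 loss, i.i.d. labeled pairs and the worst case over labels. It does not exclude gains for particular distributions, for surrogate losses, or under class-wise sampling. Its learner is not computationally efficient, and the improvement over the exponent $1/2$ is exponentially small in $d$. We have not closed the gap between the remainders in Theorems 5 and 6.

## References

- P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 33, 1983.
- S. Ben-David, T. Lu and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. *COLT*, 2008.
- G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, 86, 1991.
- O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- M. Darnstädt and H. U. Simon. Smart PAC-learners. *Theoret. Comput. Sci.*, 412, 2011.
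- M. Darnstädt, H. U. Simon and B. Szörényi. Unlabeled data does provably help. *STACS*, 2013.
- T. Devale, S. Hanneke and A. Shaeiri. Agnostic marginal-nonuniform learning. arXiv:2611.12694, 2026.
- M. C. du Plessis, G. Niu and M. Sugiyama. Analysis of learning from positive and unlabeled data. *NeurIPS*, 2014.
- S. Dughmi and A. F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.
- A. Globerson, R. Livni and S. Shalev-Shwartz. Effective semisupervised learning on manifolds. *COLT*, 2017.
- A. Golovnev, D. Pál and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*, 2019.
- C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner. When can unlabeled data improve the learning rate? *COLT*, 2019.
- S. Har-Peled and M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.*, 45, 2011.
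- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.
- Y. Hirose, H. Irobe and T. Kanamori. Generalized distribution-free semi-supervised learning with risk rewrite. arXiv:2607.11947, 2026.
- Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 62, 2001.
- A. Mey and M. Loog. Improvability through semi-supervised learning: A survey of theoretical results. arXiv:1908.09574, 2019.
- A. Rakhlin, K. Sridharan and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23, 2017.
- T. Sakai, M. C. du Plessis, G. Niu and M. Sugiyama. Semi-supervised classification based on classification from positive and unlabeled data. *ICML*, 2017.

# Appendix

## A Omitted Proofs

Write $\rho(g,g')=\mu(g\ne g')$. Fix any classifier $g_0$. As $g$ ranges over $\mathcal G$, each of the families $\{x:g(x)\ne g_0(x)\}$, $E_g\setminus E_{g_0}$ and $E_{g_0}\setminus E_g$ has VC dimension at most $d$. Moreover,
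$$R(g)-R(g_0)=P(E_g\setminus E_{g_0})-P(E_{g_0}\setminus E_g).\tag{1}$$
Besides the inequalities of Hoeffding and Bernstein, we use the following known results.

**(F1) Relative approximation** (Li et al., 2001; Har-Peled and Sharir, 2011). Let $p,t,\delta\in(0,1]$ and $n\ge C(d\log(e/p)+\log(1/\delta))/(pt^2)$, with $C$ universal. For a family of VC dimension at most $d$, with probability at least $1-\delta$, every member $E$ satisfies $|\hat P(E)-P(E)|\le t\max\{p,P(E)\}$. Here $\hat P$ is the empirical distribution of $n$ draws.

**(F2) Fano's inequality for lists.** Let $U$ be uniform on $M$ values. If a list of at most $\ell\le M$ values, computed from $Z$, contains $U$ with probability $s$, then $s\log(M/\ell)\le I(U;Z)+\log2$. Also $I(U;Z)\le\max_u\mathrm{KL}(P_{Z\mid u}\|Q)$ for every distribution $Q$.

**(F3) Chernoff's bound.** If $Z$ is binomial with mean $z$ and $t\geq0$, each of the events $\sqrt Z\ge\sqrt z+t$ and $\sqrt Z\le\sqrt z-t$ has probability at most $e^{-t^2}$. This follows from the usual form because $x\log(x/z)-x+z\ge(\sqrt x-\sqrt z)^2$.

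**(F4) Packing and cells.** Take $M$ sets from a family of VC dimension at most $d$. If their pairwise symmetric differences have probability greater than $\alpha\in(0,1]$, then $M\le(C/\alpha)^d$ (Haussler, 1995). In any case they cut the space into at most $(M+1)^{2^{d+1}}$ cells, by Sauer's lemma and the bound of Assouad (1983) on the dual dimension.

**(F5) Bretagnolle–Huber inequality.** $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

### Proof of Theorem 1

**Agnostic case.** Let $\Delta=\sup_{g,g'\in\mathcal G}\rho(g,g')$. If $\Delta\le3\varepsilon$, every member of $\mathcal G$ has excess risk at most $3\varepsilon$, and ERM needs no examples. Otherwise choose $g,g'$ with $\rho:=\rho(g,g')>\max\{3\varepsilon,\Delta/2\}$.

For $\beta\in(0,3/4]$, let $P_\pm$ have marginal $\mu$, with $y=g(x)$ with probability $(1\pm\beta)/2$ and $y=g'(x)$ otherwise. Then $g$ is a Bayes classifier for $P_+$, and $g'$ is one for $P_-$. For every $f$, both excess risks are therefore nonnegative, and
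$$\mathcal E_{P_+}(f)+\mathcal E_{P_-}(f)\ge\beta\rho,\qquad \mathrm{KL}(P_+\|P_-)=\rho\beta\log\frac{1+\beta}{1-\beta}\le3\rho\beta^2.\tag{2}$$
Take $\beta=9\varepsilon/(4\rho)$. No classifier has excess risk at most $\varepsilon$ under both distributions, so (F5) gives $2\delta\ge\frac12\exp(-16m_*^{\rm ag}\varepsilon^2/\rho)$. Since $\delta\le1/8$,
$$m_*^{\rm ag}\ge\frac{\Delta\log(1/\delta)}{96\,\varepsilon^2}.$$

Now fix $g_0\in\mathcal G$. The sets in (1) have probability at most $\Delta$. Apply (F1) to both families with $p=\Delta$, $t=3\varepsilon/(4\Delta)$ and failure probability $\delta/2$. All differences (1) are then estimated within $3\varepsilon/2$, so ERM has excess risk at most $3\varepsilon$. It suffices that
$$n\ge C\Delta\bigl(d\log(e/\Delta)+\log(2/\delta)\bigr)/\varepsilon^2 .$$
Dividing by the lower bound and using $e/\Delta<1/\varepsilon$ proves the first claim.

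**Realizable case.** Put $m=m_*^{\rm re}(\mu,\varepsilon,\delta)$, let $B$ attain this value, and fix a target $g^*$. For $i\ge0$, let $r_i=3\varepsilon2^i$ and
$$\mathcal H_i=\{g\in\mathcal G:r_i<\rho(g,g^*)\le2r_i\}.$$
ERM can fail only if a member of one of these shells is consistent with its sample. Fix a nonempty shell.

**Step 1: The shell is not too close to the target.** Let $g\in\mathcal H_i$. With probability $(1-\rho(g,g^*))^m$, the targets $g$ and $g^*$ produce the same sample of size $m$. No output is within $\varepsilon$ of both. Hence
$$1-m\rho(g,g^*)\le(1-\rho(g,g^*))^m\le2\delta\le\tfrac14,$$
which gives
$$mr_i\ge3/8.\tag{3}$$

**Step 2: The shell has a small cover.** Take $M$ members of $\mathcal H_i$ at pairwise distances greater than $2\varepsilon$, and draw a target uniformly among them. The output of $B$ identifies it with probability at least $7/8$.

Under this random target, $p=\Pr[y\ne g^*(x)]$ lies in $(r_i,2r_i]$. The inputs are independent of the target, so the information in the sample is at most
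$$mH(y\mid x)\le mp\log(ek/p)\le2mr_i\log(k/\varepsilon).$$
By (F2) and (3), $\log M\le4mr_i\log(k/\varepsilon)$. Choose a maximal such set and call its members centers. Every member of $\mathcal H_i$ is within $2\varepsilon$ of a center.

**Step 3: Eliminating the neighbors of one center.** For a center $g'$, let $D=\{g'\ne g^*\}$, so that $\mu(D)>r_i\ge3\varepsilon$. Suppose $\rho(g,g')\le2\varepsilon$. At a point of $D$ where $g=g^*$ we have $g\ne g'$. Therefore $\mu(g\ne g^*\mid D)\ge1/3$.

Condition on $s$ of the $n$ sample points falling in $D$. Apply (F1) to $\mu(\cdot\mid D)$ with $p=1/3$ and $t=1/2$. The probability that some such $g$ is consistent is at most $\exp(Cd-s/C)$. Averaging over the binomial variable $s$ gives at most $\exp(Cd-cnr_i)$, with $c$ and $C$ universal.

**Step 4: Summation.** The failure probability of ERM is at most
$$\sum_{i:\mathcal H_i\ne\emptyset}\exp\bigl(4mr_i\log(k/\varepsilon)+Cd-cnr_i\bigr).$$
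Let $n\ge C'm(d+\log(k/(\varepsilon\delta)))$ for a large universal $C'$. By (3), the term of index $i$ is at most $(\delta/2)^{8mr_i/3}$. Over the nonempty shells these exponents are at least $1,2,4,\dots$, so the sum is at most $\delta$. ∎

### Proof of Theorem 2

**The class.** Identify a set $S$ with the classifier that equals 1 on $S$ and 2 elsewhere. For every $N$ and every nonempty family $\mathcal F$ of subsets of $[N]$ with VC dimension at most $d$, take a separate copy of $[N]$, called a block, and fix a default member of $\mathcal F$. Let $\mathcal X$ be the union of the blocks. A member of $\mathcal G_d$ equals some member of the corresponding family on one block, and equals the default on all other blocks.

The class is countable, and its trace on each block is exactly $\mathcal F$. No member differs from the default in two blocks, so every shattered set lies in one block. Hence $\mathcal G_d$ has dimension $d$. For a marginal supported on one block, we may work with $\mathcal F$ alone.

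Let $v(S)=R(\emptyset)-R(S)=P(x\in S,y=1)-P(x\in S,y=2)$. Minimizing $\hat R^{(j)}$ is the same as maximizing the unbiased estimate $\hat v_j(S)=\hat R^{(j)}(\emptyset)-\hat R^{(j)}(S)$, where
$$\hat v_1(S)=\hat\mu(S)-\frac1n\sum_{t:x_t\in S}\bigl(\mathbf 1[y_t\ne1]+\mathbf 1[y_t=2]\bigr)\le\hat\mu(S),\tag{4}$$
$$\hat v_2(S)=\frac1n\sum_{t:x_t\in S}\bigl(\mathbf 1[y_t\ne2]+\mathbf 1[y_t=1]\bigr)-\hat\mu(S).\tag{5}$$

**Construction for (a) and (b).** Put
$$K=\lceil68\kappa\rceil,\qquad q=\lceil16/\varepsilon\rceil,\qquad L=Kd,\qquad\lambda=K/q .$$
Choose $\varepsilon_0$ so small that $q\ge(2e^2K^3)^2$. Then $4\kappa\varepsilon\le\lambda\le1/2$ and $\log q>30$.

Let $\mathcal C\subset[q]^L$ be a maximal set of words, any two of which agree in fewer than $d$ positions. At most $\binom Ldq^{L-d}$ words agree with a given word in $d$ or more positions. Also, a codeword is determined by its first $d$ letters. Thus
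$$(q/(eK))^d\le|\mathcal C|\le q^d.$$
For $u\in\mathcal C$, let $S_u=\{(l,u_l):l\in[L]\}\subset[L]\times[q]$. Let $\mathcal F$ consist of these sets and $\emptyset$. Distinct members share fewer than $d$ points, so $\mathcal F$ has VC dimension at most $d$. Define
$$\mu_u=\lambda\,\mathrm{Unif}(S_u)+(1-\lambda)\,\mathrm{Unif}([L]\times[q]).$$
Then $\mu_u(S_u)\le(K+1)/q$. Every other $S\in\mathcal F$ satisfies
$$|v(S)|\le\mu_u(S)\le\lambda/K+1/q\le\varepsilon/8 .$$

**Step 1: The rewritten risk succeeds.** Let $P$ be any distribution with marginal $\mu_u$. By (F3), with probability at least $1-q^de^{-n_U\varepsilon/50}$, we have $\hat\mu(S)\le\varepsilon/4$ for all $S\ne S_u$ in $\mathcal F$.

The estimate $\hat v_1(S_u)$ is a difference of two averages of $[0,2]$-valued variables whose second moments are at most $4\mu_u(S_u)\le K\varepsilon$. By Bernstein's inequality, $|\hat v_1(S_u)-v(S_u)|\le\varepsilon/2$ with probability at least $1-\delta/2$ once $n,n_U\ge CK\log(1/\delta)/\varepsilon$. For the stated sample sizes, both events hold with probability at least $1-\delta$. There are then two cases.

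- If $S_u$ is selected, then $\hat v_1(S_u)\ge\hat v_1(\emptyset)=0$. So $v(S_u)\ge-\varepsilon/2$, and the excess risk is at most $5\varepsilon/8$.
- If another set is selected, then $\hat v_1(S_u)\le\varepsilon/4$ by (4). So $v(S_u)\le3\varepsilon/4$, and the excess risk is at most $7\varepsilon/8$.

**Step 2: A list bound for supervised learners.** Let $F$ be the part of the block on which the output of $A$ equals 1. The distributions below use only labels 1 and 2, so the risk of the output is at least $R(F)$. We will show that success implies
$$|F\cap S_u|\ge d\quad\text{and}\quad|F|\le2KL.\tag{6}$$
Each $d$-element subset of $F$ lies in at most one $S_u$. Hence a given $F$ satisfies (6) for at most $\ell=\binom{2KL}d\le(2eK^2)^d$ codewords, and $\log(|\mathcal C|/\ell)\ge\frac d2\log q$.

Draw $u$ uniformly from $\mathcal C$. If the sample carries information at most $\frac d8\log q$ about $u$, then (F2) bounds the probability of (6) by $\frac14+\frac{2\log2}{30}<\frac12$. In that case $A$ fails with probability greater than $1/2$ for some $u$.

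**Step 3: Agnostic labels.** Under $P_0$, let $x$ be uniform on the block and, independently, let $y$ equal 1 with probability $1/4$ and 2 otherwise. Under $Q_u$, let $x$ be uniform on $S_u$ and $y=1$. The distribution $P_u=\lambda Q_u+(1-\lambda)P_0$ has marginal $\mu_u$, and
$$v(F)=\lambda\frac{|F\cap S_u|}{L}-(1-\lambda)\frac{|F|}{2Lq}.$$
Thus $S_u$ is a Bayes classifier and $v(S_u)\ge3\lambda/4$. Excess risk at most $\kappa\varepsilon\le\lambda/4$ forces $v(F)\ge\lambda/2$. This gives $|F\cap S_u|\ge L/2$ and $|F|\le\lambda Lq/(1-\lambda)\le2KL$, so (6) holds. Moreover,
$$\mathrm{KL}(P_u\|P_0)\le\chi^2(P_u\|P_0)=\lambda^2(4q-1)\le4K^2/q .$$
Step 2 therefore applies whenever
$$n\le\frac{dq\log q}{32K^2}.\tag{7}$$
This proves (a).

**Step 4: Realizable labels.** Take the marginal $\mu_u$ and the target $S_u$. Risk at most $\lambda/4$ forces $|S_u\setminus F|\le L/4$ and $|F\setminus S_u|\le KL/2$, so (6) holds again.

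The number $\theta=\mu_u(S_u)$ does not depend on $u$. Use as reference the law in which $x$ is uniform on the block and, independently, $y$ equals 1 with probability $\theta$ and 2 otherwise. The divergence of one example from this law is
$$\theta\log q+(1-\theta)\log\frac q{q-1}\le\frac{2K\log q}{q}.$$
Step 2 applies for $n\le dq/(16K)$, which proves (b).

**Construction for (c).** Now take the block $[q]$ whose family consists of the $q$ singletons, with $q\geq4$ chosen below. For $u\in[q]$, let $\sigma_u$ give mass $q^{-2}$ to $u$ and mass $h=(q+1)/q^2$ to every other point.

**Lemma 8 (Hidden point).** *Let the marginal be $w\sigma_u+(1-w)\mu'$, where $w\in(0,1]$ and $\mu'$ is supported outside the block. Let the target be $\{u\}$ on the block. Suppose that $\mu'$ and the labels outside the block do not depend on $u$. If $n\le q\log q/(2w)$ and $u$ is uniform, then any learner is correct on the whole block with probability at most $2/\sqrt q$.*

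*Proof.* The point $u$ appears in the sample with probability at most $nw/q^2\le q^{-1/2}$.

Let $\nu$ be the measure that gives mass $wh$ to each pair $(s,2)$ with $s\in[q]$, and agrees with the data distribution outside the block. It does not depend on $u$ and has total mass $1+w/q$. For every $u$, it dominates the law of one example restricted to $\{x\ne u\}$.

The events that the output equals $\{u\}$ on the block are disjoint for different $u$. So the probabilities of succeeding without seeing $u$, summed over $u$, total at most $(1+w/q)^n\le\sqrt q$. Dividing by $q$ completes the proof. ∎

Take $w=1$ and $q=\lfloor(2\kappa\varepsilon)^{-1/2}\rfloor$, with $\varepsilon_0$ small enough that $q>16$. Every point has mass greater than $\kappa\varepsilon$, so success requires being correct on the whole block. Lemma 8 gives a point $u$ with $m_A^{\rm re}(\sigma_u,\kappa\varepsilon,1/2)>\frac12q\log q$.

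For the upper bound, let $n_U\ge Cq\log(q/\delta)$. By (F3), with probability at least $1-\delta/2$,
$$\hat\mu(u)<h/2<\hat\mu(s)<5h/4\qquad\text{for all }s\ne u.$$
If the target is $\{u\}$, then (5) gives $\hat v_2(\{u\})\ge-\hat\mu(u)>-\hat\mu(s)=\hat v_2(\{s\})$ for all $s\ne u$.

Suppose instead that the target is $\{s\}$ with $s\ne u$, and let $n\ge Cq\log(1/\delta)$. With probability at least $1-\delta/2$, the frequency of $s$ in the labeled sample is at least $3h/4$. Then $\hat v_2(\{s\})>0$, while all other singletons have $\hat v_2\le0$. In both cases the target is selected, which proves (c). ∎

**Class-wise sampling in part (a).** Suppose that $k=2$, that the priors are known, and that $n_i$ examples are drawn from class $i$. Under $P_u$, the prior $\theta_1=\lambda+(1-\lambda)/4$ does not depend on $u$, and class 2 is uniform on the block. Class 1 has $\chi^2$-divergence at most $q(\lambda/\theta_1)^2\le16K^2/q$ from uniform. The supervised lower bound therefore holds for $n_1\le dq\log q/(128K^2)$ and any $n_2$.

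The NU estimate becomes $\hat\mu(S)-2\theta_2\hat p_2(S)$, where $\hat p_2$ is the empirical distribution of class 2. It is still at most $\hat\mu(S)$. Step 1 applies when $n_2\ge\theta_2n$, because the labeled summands are then at most $2/n$ and have total variance at most $4\mu_u(S_u)/n$.

### Proof of Theorem 4

Fix $P$ with marginal $\mu$, and define
$$\eta_j(y)=P(y\mid x=j),\qquad\gamma_j(y)=\max_{y'}\eta_j(y')-\eta_j(y)\ge0 .$$
At points of mass zero, choose $\eta_j$ arbitrarily. For nonnegative weights $z$, let
$$D_z(f)=\sum_jz_j\gamma_j(f(j)),\qquad X_z(f)=D_z(f)-\min_{g\in\mathcal G}D_z(g).$$
Then $\mathcal E_P(f)=X_\mu(f)$.

By (F3), $\mu\notin\mathcal M$ with probability at most $2Je^{-\Lambda}\le1/n$. Condition on counts for which $\mu\in\mathcal M$. Every $\mu'\in\mathcal M$ satisfies
$$w_j\le\mu'_j\le(\sqrt{N_j}+\sqrt\Lambda)^2/n.\tag{8}$$
In particular, $\beta_j\le1$.

**Step 1: The simulation is exact.** For the analysis, extend the real labels at each point $j$ to an infinite i.i.d. sequence from $\eta_j$. Let $\tilde f$ be the output of $B$ when all requests are served from these sequences. Its sample is i.i.d. from a distribution $P^\circ$ with marginal $\mu^\circ$ and conditional probabilities $\beta_j\eta_j(y)+(1-\beta_j)/k$.

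Under $P^\circ$ the gaps are $\beta_j\gamma_j$, and $\mu_j^\circ\beta_j=(n/n')w_j$. Thus $\mathcal E_{P^\circ}=(n/n')X_w$. Since $\mu\in\mathcal M$, the choice of $B$ gives
$$\mathbb E\,X_w(\tilde f)\le\frac{n'}n\,r_{n'}(B,\mu^\circ)\le\frac{n'}n\,r^*_{n'}(\mu)+\frac1n.\tag{9}$$

**Step 2: A good event.** The number of requests at $j$ is binomial with mean $nw_j$. It is zero if $w_j=0$. Otherwise $\sqrt{N_j}=\sqrt{nw_j}+\sqrt\Lambda$, and by (F3) it exceeds $N_j$ with probability at most $e^{-\Lambda}$.

Put $\tau_j=\sqrt{\Lambda/N_j}$. Call the outcome good if the real labels never run out and $|\hat\eta_j(y)-\eta_j(y)|\le\tau_j$ for all $y$ and all $j$ with $N_j>0$. By Hoeffding's inequality, the outcome is bad with probability at most
$$Je^{-\Lambda}+2Jke^{-2\Lambda}\le\frac3{2n}.$$

**Step 3: Changing the weights.** On a good outcome, $f=\tilde f$. A replacement in line 5 then substitutes a more probable label, so $D_w(\hat f)\le D_w(\tilde f)$. After line 5 we also have $\gamma_j(\hat f(j))\le4\tau_j$ wherever $N_j>0$.

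If $N_j\ge\Lambda$, then (8) gives $\mu_j-w_j\le4\sqrt{N_j\Lambda}/n$. If $N_j<\Lambda$, it gives $\mu_j\le4\Lambda/n$. In either case,
$$(\mu_j-w_j)\,\gamma_j(\hat f(j))\le16\Lambda/n .$$
Because the gaps are nonnegative and $w\le\mu$, we have $D_\mu(g)\ge D_w(g)$ for every $g$. Hence, on a good outcome,
$$X_\mu(\hat f)\le X_w(\tilde f)+16J\Lambda/n .$$

On a bad outcome, $X_\mu(\hat f)-X_w(\tilde f)\le2$. Combine these bounds with (9), and add $1/n$ for the event $\mu\notin\mathcal M$. The expected excess risk is at most
$$\frac{n'}n\,r^*_{n'}(\mu)+\frac{16J\Lambda+5}{n}.$$
The claim follows because $5\le8\log2\le8J\Lambda$. ∎

### Proof of Theorem 5

Constants in this proof depend only on $d$ and $k$. We may assume that $n$ exceeds such a constant. Put $\alpha=n^{-1/(3b)}$, and use the first $n_0=\lceil\alpha^{1/3}n\rceil\le n/2$ examples as a pilot sample. Let $\hat P$ and $\hat\rho$ be its empirical distribution and disagreement distance.

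**Step 1: A finite list.** Choose a maximal set $g_1,\dots,g_M\in\mathcal G$ with pairwise distances $\hat\rho>\alpha$. Under the product of the pilot marginal and the uniform law on $[k]$, the set $E_g\triangle E_{g'}$ has probability $2\hat\rho(g,g')/k$. So (F4) gives $M\le C\alpha^{-d}$.

Let $\hat g_i$ minimize the pilot risk over $\{g\in\mathcal G:\hat\rho(g,g_i)\le\alpha\}$, and put $\hat{\mathcal G}=\{\hat g_1,\dots,\hat g_M\}$. Partition $\mathcal X$ by the value of $(\hat g_1(x),\dots,\hat g_M(x))$. Applying (F4) to the sets $\{\hat g_i\ne y\}$ for each label $y$ shows that the number of cells is
$$J\le(M+1)^{k2^{d+1}}\le C\alpha^{-b}=Cn^{1/3}.$$
The learner $A$ treats the cells as points. It runs Algorithm 1 for $\hat{\mathcal G}$ on the remaining $n-n_0$ examples, simulating a sample of size $n$.

**Step 2: The list contains a good classifier.** Fix $P$ and a classifier $g^*\in\mathcal G$ with $\mathcal E_P(g^*)\le1/n$. Some ball of Step 1 contains $g^*$. Its minimizer $\hat g$ satisfies
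$$\hat P(E_{\hat g}\setminus E_{g^*})\le\hat P(E_{g^*}\setminus E_{\hat g})\le\hat\rho(\hat g,g^*)\le2\alpha .$$
Apply (F1) to the two families in (1), with $g_0=g^*$, $p=\alpha$, failure probability $1/n$ and $t=C\sqrt{\log n/(\alpha n_0)}\le1/2$. With probability at least $1-2/n$, each of the two sets above has true probability at most $4\alpha$ and is estimated within $4t\alpha$. Then $R(\hat g)-R(g^*)\le8t\alpha$. Therefore
$$\mathbb E\min_{g\in\hat{\mathcal G}}\mathcal E_P(g)\le C\alpha^{1/3}\sqrt{\frac{\log n}n}+\frac3n.\tag{10}$$

**Step 3: The finite problem is no harder.** Condition on the pilot sample. Let $\bar\mu$ be the marginal on cells, and let $\bar r_n^*$ be the minimax value for $\hat{\mathcal G}$ and $\bar\mu$. We claim that $\bar r_n^*\le r_n^*(\mu)$.

Take any learner $B$ for the original problem and a labeled sample of cells with marginal $\bar\mu$. Replace each cell by an independent draw from $\mu$ conditioned on that cell. The result is an i.i.d. sample from a distribution with marginal $\mu$ whose conditional label probabilities are constant on cells. Run $B$ on it.

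On each cell of positive mass, predict the label that the output of $B$ assigns to a fresh conditional draw from that cell. This leaves the expected risk unchanged. Since $\hat{\mathcal G}\subset\mathcal G$, the expected excess over $\hat{\mathcal G}$ is at most $r_n(B,\mu)$. Taking the infimum over $B$ proves the claim.

**Step 4: Combining the bounds.** The remaining examples are independent of the pilot sample. Theorem 4, Step 3 and (10) give
$$r_n(A,\mu)\le\frac n{n-n_0}\,r_n^*(\mu)+Cn^{-2/3}\log n+C\alpha^{1/3}\sqrt{\frac{\log n}n}.$$
We have $n/(n-n_0)\le1+4\alpha^{1/3}$. Applying (F1) with $p=1$ to ERM gives $r_n^*(\mu)\le C\sqrt{\log n/n}$. Since $\alpha^{1/3}=n^{-1/(9b)}$, the first claim follows.

Finally, suppose that $\rho=\rho(g,g')>0$ for some $g,g'\in\mathcal G$. For $n\ge2/\rho$, use (2) with $\beta=(n\rho)^{-1/2}$. By (F5),
$$r_n^*(\mu)\ge\tfrac14e^{-3}\sqrt{\rho/n}.$$
The remainder is therefore $o(r_n^*(\mu))$. Since $r_n(A,\mu)\ge r_n^*(\mu)$ by definition, the ratio tends to one. ∎

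### Proof of Theorem 6

Use the construction of Theorem 2(a) with $\kappa=8a$, $K=\lceil68\kappa\rceil$, $\delta=1/K$ and
$$\varepsilon=\frac{d\log(n/d)}{4K^2n}.$$
If $n/d$ exceeds a constant depending on $a$, then $\varepsilon\le\varepsilon_0$, $n\ge C/\varepsilon$ and $\log q\ge\frac12\log(n/d)$. The last inequality and $q\ge16/\varepsilon$ imply (7).

Hence, for some $u$, the excess risk of $A$ under $P_u$ exceeds $8a\varepsilon$ with probability greater than $1/2$. It is never negative, because $S_u$ is a Bayes classifier. Thus $r_n(A,\mu_u)\ge4a\varepsilon$.

Under any distribution with marginal $\mu_u$, the minimizer of $\hat R^{(1)}$ has excess risk at most $\varepsilon$ with probability at least $1-1/K$. Its excess risk never exceeds the diameter of $\mathcal F$, which is at most $(K+3)/q\le K\varepsilon$. So $r_n^*(\mu_u)\le2\varepsilon$, and
$$r_n(A,\mu_u)\ge a\,r_n^*(\mu_u)+2a\varepsilon .\qquad∎$$

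### Proof of Theorem 7

For $j\ge1$, let $q_j=2^{5^j}$ and $\varepsilon_j=2/q_{j+1}=2q_j^{-5}$. Call the block of $q_j$ singletons block $j$. For a sequence $u=(u_j)$ with $u_j\in[q_j]$, let $\mu_u$ equal $q_j^{-1}\sigma_{u_j}$ on block $j$. Place the remaining mass on a block whose family has a single member. The blocks after $j$ have total mass at most $\varepsilon_j$.

**Known marginal.** On each block $l$, predict the singleton at the sample point labeled 1 if there is one, and predict $\{u_l\}$ otherwise. This is wrong on block $l$ only if the target's point differs from $u_l$ and is unseen. Such a point has mass at least $q_l^{-2}$. For $n\ge q_j^2\log(2/\delta)$, the probability of an error on any of the first $j$ blocks is at most
$$\sum_{l\le j}e^{-n/q_l^2}\le\sum_{i\ge1}(\delta/2)^i\le\delta .$$
Thus $m_*^{\rm re}(\mu_u,\varepsilon_j,\delta)\le\lceil q_j^2\log(2/\delta)\rceil$ for every $u$.

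**Supervised learner.** Put $n_j=\lfloor\frac12q_j^2\log q_j\rfloor$. Consider the target that equals $\{u_j\}$ on block $j$ and the default elsewhere. Let $s_j(u)$ be the probability that $A$, given $n_j$ examples from $\mu_u$ with this target, is correct on all of block $j$.

Draw the $u_j$ independently and uniformly. Lemma 8, applied with $w=1/q_j$ and conditionally on the other coordinates, gives $\mathbb E\,s_j(u)\le2q_j^{-1/2}$. These bounds are summable, so some fixed sequence $u$ has $s_j(u)\to0$.

Every point of block $j$ has mass at least $q_j^{-3}$, which exceeds $\kappa\varepsilon_j$ for large $j$. For this $u$ and all large $j$, it follows that
$$m_A^{\rm re}(\mu_u,\kappa\varepsilon_j,1/2)>\tfrac12q_j^2\log q_j\ge\tfrac1{10}\,q_j^2\log(1/\varepsilon_j).$$
Comparing the two bounds completes the proof. ∎
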